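# A THREE-ANGLE LAW FOR PRECONDITIONED METHODS WITH DECOUPLED REGULARIZATION

Claude

*Autonomous unpublished manuscript*

A PREPRINT

## ABSTRACT

A regularizer is decoupled when its gradient bypasses the preconditioner, as weight decay does in AdamW. We determine exactly when this is safe for smooth convex losses and regularizers. Assign to a condition number $\kappa$ the angle $\arcsin\frac{\kappa-1}{\kappa+1}$. Stability is guaranteed at every regularization strength if and only if the angles of the loss, the regularizer and the preconditioner sum to less than $\pi$. This holds in every dimension, for non-quadratic functions, and for preconditioners that change arbitrarily between steps. We also find the exact range of step sizes, and the convergence exponent up to a factor of two. For AdamW we find a sharp threshold. On one side, small steps give global linear convergence. On the other, the iterates can imitate any smooth vector field.

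**Keywords** AdamW · OASIS · Decoupled regularization · Preconditioning · Operator angles

## 1 Introduction

Regularized training starts from the problem

$$\min_{w\in\mathbb R^d} f(w)+r(w), \tag{1}$$

where $f$ is a loss and $r$ is a regularizer. Adam [Kingma and Ba, 2014], AdaHessian [Yao et al., 2021] and OASIS [Jahani et al., 2022] multiply the gradient by the inverse of a matrix $D_t$. Loshchilov and Hutter [2019] proposed to apply this scaling to the loss alone. For a general regularizer their idea gives the following scheme.

**Algorithm 1** Preconditioning with a decoupled regularizer

> **Require:** $\eta, f, r, w_0$
> **for** $t=0,1,\dots$ **do**
> &emsp; choose a preconditioner $D_t$ and put $M_t=D_t^{-1}$
> &emsp; $w_{t+1}=w_t-\eta M_t\nabla f(w_t)-\eta\nabla r(w_t)$
> **end for**

Kreinin and Beznosikov [n.d.] analyze this scheme for $L$-smooth $f$, $l$-smooth $r$ and $\alpha I\preceq D_t\preceq\Gamma I$. They introduce a function $\tilde r$ with $\nabla\tilde r=D_t\nabla r$, use $f+\tilde r$ as a Lyapunov function, and obtain the step-size bound $\eta<2\alpha/(L+l\alpha)$. Even for constant $D$, however, $\tilde r$ exists only when $D$ commutes with the Hessians of $r$. We ask when the method converges if $\tilde r$ does not exist. Regularizers outside the commuting case are now used in decoupled form, for example in spectral weight decay [Andriianov et al., 2026].

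The theory of decoupling mostly concerns $r=\frac\lambda2\|w\|^2$ [Zhuang et al., 2022, Xie and Li, 2024, Chen et al., 2024]. In that setting Wang and Ning [2026] find persistent motion of continuous-time AdamW, caused by state-dependent second moments near a degenerate minimum. Savanier et al. [2022] give convergence conditions for penalized least squares when the gradient step and the proximal step use different metrics. For $r=0$, Algorithm 1 is gradient descent with relative errors, whose exact rate is known [de Klerk et al., 2020, Gannot, 2022].

The angles we use are classical [Strang, 1962, Gustafson, 1968]. They show that $D^{-1}\nabla f$ or $D\nabla r$ is monotone when the two relevant angles sum to at most $\pi/2$. With three equal condition numbers, this argument stops at $3+2\sqrt2\approx5.8$. We show that the true threshold is $7+4\sqrt3\approx13.9$. To our knowledge, no necessary and sufficient condition was previously available.

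Our contributions are the following.

- **Exact stability region.** One explicit inequality and the step-size bound of Kreinin and Beznosikov are together necessary and sufficient. The scale-free form of the inequality is the three-angle law.
- **Convergence rate.** We construct a Lyapunov function that replaces $f+\tilde r$. It gives the worst-case exponent within a factor of two, and exactly in a regime that contains the known case $r=0$.
- **Sharp thresholds for OASIS and AdamW.** We treat the exact Hessian diagonal, and AdamW with momentum and bias correction. Beyond its threshold, AdamW can rotate forever on a strongly convex problem with exact gradients, for all small step sizes.

## 2 Problem statement

For constant $M_t=M$, the fixed points of Algorithm 1 solve

$$M\nabla f(w)+\nabla r(w)=0. \tag{2}$$

The solution depends on $M$, so an oscillating preconditioner can keep the iterates moving. We therefore ask that the iterates stay bounded for every sequence $M_t$, and converge whenever $M_t$ converges. The sequence may depend on the iterates in any way.

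We also study AdamW with a general regularizer. Here $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$, and vector operations are coordinatewise.

**Algorithm 2** AdamW with a decoupled regularizer

> **Require:** $\eta,\beta_1,\beta_2,\epsilon,f,r,w_0$
> **for** $t=0,1,\dots$ **do**
> &emsp; $g_t=\nabla f(w_t)$
> &emsp; $\hat m_t=\frac{1-\beta_1}{1-\beta_1^{t+1}}\sum_{j\le t}\beta_1^{t-j}g_j,\qquad \hat v_t=\frac{1-\beta_2}{1-\beta_2^{t+1}}\sum_{j\le t}\beta_2^{t-j}g_j^2$
> &emsp; $w_{t+1}=w_t-\eta\,\hat m_t/\sqrt{\hat v_t+\epsilon}-\eta\nabla r(w_t)$
> **end for**

## 3 Example

A computation by hand shows that some condition is needed. For $w=(a,b)$ let

$$f(w)=\tfrac12(a^2+18ab+90b^2),\qquad r(w)=a^2+ab+b^2.$$

Both functions are strongly convex and are minimized at the origin. Take $D=\operatorname{diag}(1,90)$, the Hessian diagonal that OASIS and AdaHessian estimate. Algorithm 1 becomes

$$w_{t+1}=(I-\eta J)w_t,\qquad J=\begin{pmatrix}3&10\\ 1.1&3\end{pmatrix}.$$

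The matrix $J$ has the eigenvalue $3-\sqrt{11}<0$. Hence the iterates diverge exponentially for every $\eta>0$ and almost every $w_0$. With $\nabla r$ placed under the same preconditioner, they converge for all small $\eta$.

## 4 Theory

**Assumption 1 (Loss).** *The function $f$ is $\mu$-strongly convex and $L$-smooth, with $0\le\mu\le L$ and $L>0$.*

**Assumption 2 (Regularizer).** *The function $r$ is $\nu$-strongly convex and $l$-smooth, with $0\le\nu\le l$.*

**Assumption 3 (Preconditioner).** *Each $M_t$ is symmetric with spectrum in $[m_-,m_+]=[1/\Gamma,1/\alpha]$. We allow $m_-=0$, and require $m_+>0$ and $m_-\mu+\nu>0$.*

Objects satisfying these assumptions are called *admissible*. So are symmetric matrices $A$ and $B$ with spectra in $[\mu,L]$ and $[\nu,l]$. Denote by $c_1,c_2,c_3$ the midpoints of $[\mu,L]$, $[\nu,l]$, $[m_-,m_+]$, and by $s_1,s_2,s_3$ their half-lengths. Put

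$$\kappa_f=\frac L\mu,\quad \kappa_r=\frac l\nu,\quad \kappa_D=\frac\Gamma\alpha,\quad G=m_+L+l,\quad M_*=\operatorname{diag}(m_-,m_+).$$

The deciding inequality is

$$\Big(\mu L+\frac{c_1c_2}{c_3}\Big)\Big(\nu l+\frac{c_1c_2\,m_-m_+}{c_3}\Big)>s_1^2s_2^2. \tag{3}$$

**Theorem 1 (Stability region).** *Fix the constants in Assumptions 1–3, with $l>0$, and let $\eta>0$. The following are equivalent.*

*(a) In every dimension, for all admissible $f,r,(M_t)$ and all $w_0$, the iterates of Algorithm 1 are bounded. If $M_t\to M$, they converge to the unique solution of (2).*

*(b) For all admissible quadratics $f,r$ on $\mathbb R^2$ and $M_t\equiv M_*$, the iterates converge from every $w_0$.*

*(c) Inequality (3) holds and $\eta<2/G=2\alpha/(L+l\alpha)$.*

Define $\theta_f,\theta_r,\theta_D$ from the three condition numbers by $\theta=\arcsin\frac{\kappa-1}{\kappa+1}$. This is the largest angle by which a positive definite matrix of condition number $\kappa$ turns a vector.

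**Corollary 1 (Three-angle law).** *Fix finite $\kappa_f,\kappa_r,\kappa_D$. Inequality (3) holds for all constants with these ratios if and only if*

$$\theta_f+\theta_r+\theta_D<\pi.$$

*If the sum exceeds $\pi$, then for some constants with these ratios, Algorithm 1 with $M_t\equiv M_*$ diverges exponentially on a pair of admissible quadratics, for every $\eta>0$ and almost every $w_0$.*

Geometrically, $MAx$ and $Bx$ can point in opposite directions only if the three turns add up to $\pi$. This is the classical triangle inequality for operator angles. Theorem 1 shows that it is the only obstruction: complex eigenvalues, nonlinearity and changing preconditioners create no others.

**Corollary 2 (Hessian diagonal).** *Let $f\in C^2$, let $\mu,\nu>0$, and let each $D_t$ be a convex combination of diagonals of Hessians of $f$. If $2\theta_f+\theta_r<\pi$, the conclusion of Theorem 1(a) holds for $\eta<2/(\kappa_f+l)$. If $2\theta_f+\theta_r>\pi$, there are quadratics with condition numbers at most $\kappa_f,\kappa_r$ on which the method diverges exponentially for every $\eta>0$ and almost every $w_0$.*

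To state the rate, let $\rho$ be the least real eigenvalue of $M_*A+B$ over admissible $2\times2$ matrices $A,B$. It exists by compactness, and $\rho\le m_-\mu+\nu\le G$. Lemma 1 below shows that, for $l>0$, (3) is equivalent to $\rho>0$. Put $\rho_\eta=\min\{\rho,\,2/\eta-G\}$.

**Theorem 2 (Rate).** *Suppose Assumptions 1–3 hold and $0<z<\rho_\eta$. For every point $\bar w$, Algorithm 1 satisfies*

$$\|w_t-\bar w\|\le K\Big(q^t\|w_0-\bar w\|+\eta\sum_{j<t}q^{t-1-j}\|\xi_j\|\Big), \tag{4}$$

*where*

$$\xi_j=M_j\nabla f(\bar w)+\nabla r(\bar w),\qquad K=\sqrt{\frac{G-z}{\rho-z}},\qquad q=\sqrt{1-\eta z}.$$

*If $z<G/(\kappa_f\kappa_D)$, one may take $q=1-\eta z$. Conversely, some admissible quadratics on $\mathbb R^2$, minimized at $0$, have a nonzero trajectory with $\|w_t\|=(1-\eta\rho_\eta)^t\|w_0\|$.*

The errors $\xi_j$ vanish for a suitable $\bar w$ if $M_t$ is constant, or if $f$ and $r$ share a minimizer. With $\eta=1/G$, the number of iterations needed to come within $\varepsilon$ of $\bar w$ is then

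$$T=\mathcal O\Big(\frac G\rho\ln\frac{G\|w_0-\bar w\|}{\rho\,\varepsilon}\Big).$$

If also $\rho_\eta\le G/(\kappa_f\kappa_D)$, the worst-case asymptotic factor is exactly $\max\{1-\eta\rho,\ \eta G-1\}$. This covers all cases with $\kappa_r\ge\kappa_f\kappa_D$. It also covers $r=0$, where it is the factor in Gannot [2022, Proposition 1.5].

For AdamW we assume $\nu>0$ and set $m_-=0$, $m_+=\epsilon^{-1/2}$. Then (3) reads

$$8\nu l\big(2\mu L+\sqrt\epsilon\,(L+\mu)(l+\nu)\big)>(L-\mu)^2(l-\nu)^2. \tag{5}$$

**Theorem 3 (AdamW below the threshold).** *Suppose Assumptions 1–2 and (5) hold. There is a unique $w_*$ with $\nabla f(w_*)/\sqrt{\nabla f(w_*)^2+\epsilon}+\nabla r(w_*)=0$. There is $\eta_0>0$, depending only on $\mu,L,\nu,l,\epsilon,\beta_1,\beta_2$, such that for all $\eta\le\eta_0$ and all $w_0$, Algorithm 2 satisfies*

$$\|w_t-w_*\|\le3\sqrt{G/\rho}\;(1-\eta\rho/8)^t\,\|w_0-w_*\|.$$

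**Theorem 4 (AdamW above the threshold).** *Suppose the strict reverse of (5) holds. Let $h$ be a smooth vector field on $\mathbb R^n$, let $\gamma>0$, and let $\mathcal B=\{y\in\mathbb R^n:\|y\|<2\}$. Then there exist*

- *an admissible, strongly convex $f\in C^\infty(\mathbb R^{2n})$ and an admissible quadratic form $r$,*
- *an affine map $Y:\mathbb R^{2n}\to\mathbb R^n$ and an open set $\mathcal U$ with $Y(\mathcal U)=\mathcal B$,*
- *numbers $\delta,\eta_0>0$,*

*with the following property. For all $\eta\le\eta_0$ and $w_0\in\mathcal U$, the images $y_t=Y(w_t)$ of the iterates of Algorithm 2 satisfy*

$$\Big\|\frac{y_{t+1}-y_t}{\eta\delta}-h(y_t)\Big\|\le\gamma\qquad\text{as long as }y_0,\dots,y_t\in\mathcal B.$$

*In particular, there is a problem on $\mathbb R^4$ on which Algorithm 2 fails to converge for all small $\eta$, from an open set of starting points.*

For $\mu>0$, inequality (5) holds for every $\epsilon>0$ exactly when $16\mu L\nu l\ge(L-\mu)^2(l-\nu)^2$. Equivalently,

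$$(\sqrt{\kappa_f}-1)(\sqrt{\kappa_r}-1)\le2.$$

Thus $\kappa_r=1$, which is ordinary weight decay up to translation, is the only condition number of the regularizer that is safe for all $\kappa_f$ and all $\epsilon$.

These are worst-case statements for exact gradients, and a particular pair $f,r$ may converge beyond the threshold. We do not settle the factor of two in Theorem 2 outside the stated regime, the best $\eta_0$ in Theorem 3, or the behavior of AdamW at equality in (5).

## 5 Appendix

We use standard facts on smooth convex functions and their conjugates, and the following observation.

**Reflection fact.** *We have $\|u-cx\|\le s\|x\|$ if and only if $u=Ax$ for a symmetric $A$ with spectrum in $[c-s,c+s]$.*

For the forward direction, take $A-cI$ to be a multiple of a reflection or of the identity. Since $\nabla f-c_1I$ is $s_1$-Lipschitz, it follows that $\nabla f(w)-\nabla f(w')=A(w-w')$ for an admissible $A$ depending on $w,w'$. The same holds for $r$.

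### 5.1 Real eigenvalues

**Lemma 1.** *(a) In every dimension, each real eigenvalue of $MA+B$, with $M,A,B$ admissible, is at least $\rho$.*

*(b) Let $l>0$. Then $\rho>0$ if and only if (3) holds. If (3) fails, some admissible $M_*A+B$ is singular. If its strict reverse holds, then $\rho<0$.*

*Proof.* (a) It suffices to consider an eigenvalue $z<m_-\mu+\nu$. Transposing, we find a unit vector $x$ with $(AM+B-zI)x=0$. With $\tau=\|Mx\|\in[m_-,m_+]$,

$$\|c_1Mx+(c_2-z)x\|\le s_1\tau+s_2. \tag{6}$$

If $z>c_2$, the left side is at least $c_1\tau+c_2-z$, which forces $z\ge\mu\tau+\nu$. Hence $z\le c_2$.

From $(M-m_-I)(M-m_+I)\preceq0$ we get $\langle x,Mx\rangle\ge(\tau^2+m_-m_+)/(2c_3)$, with equality if $M=M_*$. Squaring (6) gives $\chi_z(\tau)\le0$, where

$$\chi_z(\tau)=c_1^2\tau^2+c_1(c_2-z)\frac{\tau^2+m_-m_+}{c_3}+(c_2-z)^2-(s_1\tau+s_2)^2.$$

Conversely, suppose $\chi_z(\tau)\le0$ for some $\tau\in[m_-,m_+]$. Choose a unit $x\in\mathbb R^2$ with $\|M_*x\|=\tau$. Then (6) holds for $M_*$, so $-c_1M_*x-(c_2-z)x$ is a sum of two vectors of norms at most $s_1\tau$ and $s_2$. By the reflection fact, they equal $(A-c_1I)M_*x$ and $(B-c_2I)x$ for admissible $A,B$. Thus $z$ is an eigenvalue of $AM_*+B$ and of its transpose. In particular $z\ge\rho$.

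(b) We have just shown that $z\le0$ is an eigenvalue of some $M_*A+B$ exactly when $\min_{[m_-,m_+]}\chi_z\le0$. Also $\chi_z\ge\chi_0$ for $z\le0$. So $\rho>0$ exactly when $\chi_0>0$ on $[m_-,m_+]$, and otherwise $0$ is such an eigenvalue. Now

$$\chi_0(\tau)=\Big(\mu L+\frac{c_1c_2}{c_3}\Big)\tau^2-2s_1s_2\tau+\Big(\nu l+\frac{c_1c_2m_-m_+}{c_3}\Big).$$

This is positive for $\tau\le0$. For positive $\tau$ outside $[m_-,m_+]$ we have $\tau^2+m_-m_+\ge2c_3\tau$, and so

$$\chi_0(\tau)\ge(c_1\tau+c_2)^2-(s_1\tau+s_2)^2=(\mu\tau+\nu)(L\tau+l)>0.$$

Positivity on the interval is therefore equivalent to a negative discriminant, which is (3). If the discriminant is positive, $\chi_0$ is negative at a point of the interval. So is $\chi_z$ for negative $z$ near $0$, which gives $\rho<0$. □

### 5.2 The Lyapunov function

We combine quadratic constraints with multipliers, in the manner of Lessard et al. [2016]. The main point is that the multipliers can be confined to explicit intervals. Their upper ends give the full range of step sizes, and their lower ends give the exact rate.

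In this subsection $s_1,s_2,s_3>0$ and $0<z<\rho_\eta$. Define

$$\begin{aligned}
S_1(x,u)&=\|u-c_1x\|^2-s_1^2\|x\|^2=\langle u-\mu x,\,u-Lx\rangle,\\
S_2(x,v)&=\|v-(c_2-z)x\|^2-s_2^2\|x\|^2=\langle v-(\nu-z)x,\,v-(l-z)x\rangle,\\
S_3(u,y)&=\|y-c_3u\|^2-s_3^2\|u\|^2=\langle y-m_-u,\,y-m_+u\rangle.
\end{aligned}$$

**Lemma 2.** *There are $a_1\in[m_-\mu,m_+L]$ and $a_2\in[\mu,L]$ such that, for all vectors $x,u,v$ in any dimension,*

$$\Psi:=\frac{a_1}{s_1}S_1(x,u)+\frac{a_2}{s_2}S_2(x,v)+\frac1{s_3}S_3(u,-v)\ge0.$$

*Proof.* Fix a unit vector $x$. The sets $\{S_1\le0\}$ and $\{S_2\le0\}$ are balls of radii $s_1$ and $s_2$. Let $u',v'$ be the projections of $u,v$ onto them, and put $d_1=\|u-u'\|$, $d_2=\|v-v'\|$. Let $e_1,e_2$ be the distances from $u',v'$ to the boundary spheres. Then $d_ie_i=0$ and $\mu\le\|u'\|\le L$.

We claim that

$$\|c_3u'+v'\|\ge s_3\|u'\|+m_-e_1+e_2. \tag{7}$$

Otherwise the reflection fact gives an admissible $M$ with $\|Mu'+v'\|\le m_-e_1+e_2$. The image under $M$ of a ball of radius $e_1$ contains a concentric ball of radius $m_-e_1$. We can therefore move $u',v'$ within their balls to points $u'',v''$ with $Mu''+v''=0$. Write $u''=Ax$ and $v''=(B-zI)x$ with $A,B$ admissible. Then $z<\rho$ is an eigenvalue of $MA+B$, contradicting Lemma 1.

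By (7),

$$\|c_3u+v\|\ge s_3\|u'\|+m_-e_1+e_2-c_3d_1-d_2.$$

Apply $X^2\ge X_0^2+2X_0(X-X_0)$ with $X=\|c_3u+v\|$ and $X_0=s_3\|u'\|$. Together with $\|u\|\le\|u'\|+d_1$, this gives

$$\frac{S_3(u,-v)}{s_3}\ge2\|u'\|(m_-e_1+e_2-m_+d_1-d_2)-s_3d_1^2.$$

For $i=1,2$ we have $S_i=(s_i+d_i-e_i)^2-s_i^2$, so $S_i/s_i\ge2(d_i-e_i)+d_i^2/s_i$.

Choose $a_2=\|u'\|$. Choose $a_1=m_-\|u'\|$ if $d_1=0$, and $a_1=m_+L$ otherwise. Since $m_+L\ge s_1s_3$, adding the three bounds gives $\Psi\ge0$.

Thus the maximum of $\Psi$ over the rectangle of allowed $(a_1,a_2)$ is nonnegative when $\|x\|=1$. By homogeneity and continuity, it is nonnegative for all $x,u,v$. The function $\Psi$ is affine in $(a_1,a_2)$ and linear in the Gram matrix of $(x,u,v)$. The minimax theorem, applied to the rectangle and the positive semidefinite $3\times3$ matrices of trace one, yields a single pair that works for all triples. □

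Now suppose that $f$, $r$ and their gradients vanish at $0$. Put

$$\phi_1=\tfrac L2\|x\|^2-f,\qquad\phi_2=\tfrac l2\|x\|^2-r.$$

Each $\phi_i$ is convex, nonnegative and $2s_i$-smooth. Define

$$H=G-z,\qquad k_1=m_+-\frac{a_1}L,\qquad k_2=1-\frac{a_2}L,\qquad V=\frac H2\|x\|^2-k_1\phi_1-k_2\phi_2.$$

By Lemma 2, $0\le k_1\le m_+$ and $0\le k_2\le1$. Hence $V$ is $H$-smooth and strongly convex, with modulus at least

$$H-2m_+s_1-2s_2=m_+\mu+\nu-z\ge\rho-z.$$

Since $V$ and $\nabla V$ vanish at $0$,

$$\tfrac{\rho-z}2\|x\|^2\le V(x)\le\tfrac H2\|x\|^2. \tag{8}$$

**Lemma 3.** *For every admissible $M$, the point $x^+=x-\eta(M\nabla f(x)+\nabla r(x))$ satisfies $V(x^+)\le q^2V(x)$, with $q$ as in Theorem 2.*

*Proof.* Put

$$u=\nabla f(x),\quad v=\nabla r(x)-zx,\quad y=Mu,\quad p=y+v,\quad U_i=\nabla\phi_i(x).$$

Then $U_1=Lx-u$ and $U_2=(l-z)x-v$. The numbers $S_1(x,u)$, $S_2(x,v)$, $S_3(u,y)$ are nonpositive. For $i=1,2$ write

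$$N_i=-\frac{S_i}{2s_i}=\langle U_i,x\rangle-\frac{\|U_i\|^2}{2s_i}\ge0.$$

*Step 1: a cocoercivity inequality.* Let $\bar p=p/H$ and

$$(\tilde x,\tilde u,\tilde v,\tilde y)=\big(x-\bar p,\ u-L\bar p,\ v-(l-z)\bar p,\ y-m_+L\bar p\big).$$

Then $\tilde y=-\tilde v$. This shift leaves the second factor in the product form of each $S_i$ unchanged, so

$$\begin{aligned}
S_1(\tilde x,\tilde u)&=S_1(x,u)+2s_1\langle\bar p,U_1\rangle,\\
S_2(\tilde x,\tilde v)&=S_2(x,v)+2s_2\langle\bar p,U_2\rangle,\\
S_3(\tilde u,\tilde y)&=S_3(u,y)+2s_3L\langle\bar p,m_+u-y\rangle.
\end{aligned}$$

Lemma 2, applied to $(\tilde x,\tilde u,\tilde v)$, gives

$$a_1N_1+a_2N_2\le\big\langle\bar p,\ a_1U_1+a_2U_2+L(m_+u-y)\big\rangle.$$

Since $\nabla V(x)=m_+u+v+(a_1U_1+a_2U_2)/L$, the second vector on the right is $L(\nabla V(x)-p)$. Therefore

$$\langle\nabla V(x),p\rangle\ge\|p\|^2+\frac HL(a_1N_1+a_2N_2). \tag{9}$$

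*Step 2: descent.* Let $\sigma=1-\eta z$ and $\eta'=\eta/\sigma$. From $\eta(G+z)<2$ and $z<G$ we get $\sigma\in(0,1)$ and $\eta'<2/H$. We have $x^+=\sigma\hat x$ with $\hat x=x-\eta'p$. By smoothness and (9),

$$V(\hat x)\le Q:=V(x)-\eta'\langle\nabla V(x),p\rangle+\frac{H\eta'^2}2\|p\|^2\le V(x)-\frac{\eta'H}L\sum_ia_iN_i. \tag{10}$$

Convexity gives $V(x^+)\le\sigma V(\hat x)\le\sigma V(x)$. This is the claim for $q=\sqrt\sigma$.

*Step 3: the exact factor.* Suppose $z<G/(\kappa_f\kappa_D)$. The conjugate $\phi_i^*$ is $1/(2s_i)$-strongly convex and vanishes at $0$. Moreover,

$$\phi_i^*(U_i)=\langle U_i,x\rangle-\phi_i(x)\le\langle U_i,x\rangle-\frac{\|U_i\|^2}{4s_i}.$$

Consequently,

$$\phi_i^*(\sigma U_i)\le\sigma\phi_i^*(U_i)-\sigma(1-\sigma)\frac{\|U_i\|^2}{4s_i}\le\sigma^2\phi_i^*(U_i)+\sigma\eta zN_i.$$

The Fenchel–Young inequality at $(\sigma\hat x,\sigma U_i)$ now gives

$$\phi_i(x^+)\ge\sigma^2\big(\phi_i(x)+\langle U_i,\hat x-x\rangle\big)-\sigma\eta zN_i.$$

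Substitute this into the definition of $V$ and use (10):

$$V(x^+)\le\sigma^2Q+\sigma\eta z\sum_ik_iN_i\le\sigma^2V(x)+\sigma\eta\sum_i\Big(zk_i-\frac{Ha_i}L\Big)N_i.$$

The two coefficients equal $zm_+-Ga_1/L$ and $z-Ga_2/L$. Both are negative, because $a_1\ge m_-\mu$ and $a_2\ge\mu$. □

### 5.3 Proof of Theorem 2

We prove (4) for every sequence of the form

$$w_{t+1}=w_t-\eta\big[M_t(\nabla f(w_t)-\nabla f(\bar w))+\nabla r(w_t)-\nabla r(\bar w)+\xi_t\big], \tag{11}$$

with admissible $M_t$ and arbitrary vectors $\xi_t$. Algorithm 1 has this form with the $\xi_t$ of the theorem.

Translate $\bar w$ to $0$ and subtract the first-order Taylor polynomials from $f$ and $r$. Suppose first that all $s_i>0$. Since $V$ is nonnegative and $H$-smooth, $\|\nabla V\|^2\le2HV$. Hence $\sqrt V$ is $\sqrt{H/2}$-Lipschitz, and Lemma 3 gives

$$\sqrt{V(w_{t+1})}\le q\sqrt{V(w_t)}+\eta\sqrt{H/2}\,\|\xi_t\|.$$

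Iterating and using (8) proves (4).

If some $s_i=0$, increase $L,l,m_+$ by a small amount. The sequence remains admissible. The new value of $\rho$ is at most the old one by Lemma 1, and tends to it by compactness as the increase tends to zero. The strict hypotheses on $z$ persist, and (4) passes to the limit.

For the lower bound, both $\rho$ and $G$ are eigenvalues of admissible matrices $M_*A+B$. Starting at the corresponding eigenvectors gives the factors $|1-\eta\rho|$ and $|1-\eta G|$. Their maximum is $1-\eta\rho_\eta$. □

### 5.4 Proofs of Theorem 1 and its corollaries

**Lemma 4.** *Let $\rho>0$. Suppose $F:\mathbb R^d\to\mathbb R^d$ satisfies $F(w)-F(w')=(MA+B)(w-w')$, with admissible $M,A,B$ depending on $w,w'$. Then $F$ has exactly one zero.*

*Proof.* By Lemma 1, the matrices $MA+B$ form a compact set of invertible matrices. So $F$ is bi-Lipschitz onto its range, and the range is closed. It is open by invariance of domain. Hence $F$ is a bijection. □

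*Proof of Theorem 1.* Assume (c). Then $\rho_\eta>0$ by Lemma 1. For any $\bar w$ the errors in (4) are bounded, so the iterates are bounded. If $M_t\to M$, let $\bar w$ be the solution of (2) given by Lemma 4. Then $\xi_t\to0$, and (4) gives $w_t\to\bar w$. This proves (a), which contains (b).

Assume (c) fails. If $\eta\ge2/G$, take $f=\frac L2\|w\|^2$ and $r=\frac l2\|w\|^2$. The second coordinate is multiplied at each step by $1-\eta G\le-1$, so (b) fails.

If (3) fails, Lemma 1 gives admissible $A,B$ and a vector $e\ne0$ with $e^\top(M_*A+B)=0$. Take $f=\frac12\langle w,Aw\rangle$ and $r=\frac12\langle w,Bw\rangle+\langle e,w\rangle$. Then $\langle e,w_t\rangle$ decreases by $\eta\|e\|^2$ at each step, so (b) fails again. □

*Proof of Corollary 1.* Divide (3) by $c_1^2c_2^2$ and put $\lambda=c_2/(c_1c_3)$. It becomes

$$(\cos^2\theta_f+\lambda)\Big(\cos^2\theta_r+\frac{\cos^2\theta_D}\lambda\Big)>\sin^2\theta_f\sin^2\theta_r.$$

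Rescaling $r$ makes $\lambda$ range over $(0,\infty)$. The left side attains the minimum $(\cos\theta_f\cos\theta_r+\cos\theta_D)^2$. So the inequality holds for all $\lambda$ exactly when $\cos\theta_D>\cos(\pi-\theta_f-\theta_r)$, which is the stated condition.

If the angles sum to more than $\pi$, the strict reverse of (3) holds at the minimizing $\lambda$. Then $\rho<0$, and the iteration matrix of some quadratic pair has the eigenvalue $1-\eta\rho>1$. □

*Proof of Corollary 2.* We have $\mu I\preceq D_t\preceq LI$. The first claim follows from Theorem 1 and Corollary 1 with $\theta_D=\theta_f$.

For the second claim, take $M_*^{-1}=\operatorname{diag}(L,\mu)$ and rescale $r$ as above. We obtain $2\times2$ matrices $A_0,B_0$ such that $M_*A_0+B_0$ has a negative eigenvalue. Its trace is positive, so its determinant is negative. Let $\Pi$ be the orthogonal projector onto the all-ones vector in $\mathbb R^n$, and set

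$$A=A_0\otimes\Pi+M_*^{-1}\otimes(I-\Pi),\qquad B=B_0\otimes I.$$

These matrices are admissible. The diagonal of $A$ is $E_n\otimes I$, where

$$E_n=(1-\tfrac1n)M_*^{-1}+\tfrac1n\operatorname{diag}A_0.$$

On the range of $I\otimes\Pi$, the matrix $(\operatorname{diag}A)^{-1}A+B$ acts as $E_n^{-1}A_0+B_0$. For large $n$ this has negative determinant, and hence a negative eigenvalue. □

### 5.5 Proof of Theorem 3

Let $\psi(g)=g/\sqrt{g^2+\epsilon}$, applied coordinatewise, and let $F(w)=\psi(\nabla f(w))+\nabla r(w)$. The range of $\psi'$ is $(0,\epsilon^{-1/2}]$. Thus $\psi(g)-\psi(g')=M(g-g')$ for an admissible diagonal $M$.

Algorithm 2 reads

$$w_{t+1}=w_t-\eta\big(F(w_t)+\xi_t\big),\qquad 
\xi_t=\frac{\hat m_t-g_t+\psi(g_t)\big(\sqrt{g_t^2+\epsilon}-\sqrt{\hat v_t+\epsilon}\big)}{\sqrt{\hat v_t+\epsilon}}.$$

Since $|\psi|\le1$,

$$\|\xi_t\|\le\epsilon^{-1/2}\Big(\|\hat m_t-g_t\|+\big\|\sqrt{\hat v_t}-|g_t|\big\|\Big).$$

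The weights in each moving average sum to one and are at most $\beta_i^{t-j}$. Put $\beta=\max\{\beta_1,\sqrt{\beta_2}\}$. Each of the two norms is then at most $\sum_{j<t}\beta^{t-j}\|g_j-g_t\|$. For the second norm, this follows from the triangle inequality in the weighted $\ell_2$ space, applied to each coordinate. Smoothness and telescoping give

$$\|\xi_t\|\le C_0\sum_{j<t}\beta^{t-j}\|w_{j+1}-w_j\|,\qquad C_0=\frac{2L}{\sqrt\epsilon\,(1-\beta)}. \tag{12}$$

So far we have not used (5). Under (5) we have $\rho>0$, and Lemma 4 gives the unique zero $w_*$ of $F$. The iteration has the form (11) with $\bar w=w_*$.

Take $z=\rho/2$ and $\omega=1-\eta z/4$. Let $\eta\le1/G$ be small enough that $\omega\ge(1+\beta)/2$. For a finite horizon $T$ put

$$X=\max_{t\le T}\omega^{-t}\|w_t-w_*\|,\qquad E=\max_{t\le T}\omega^{-t}\|\xi_t\|.$$

We have $\omega-\sqrt{1-\eta z}\ge\eta z/4$, and $F$ is $G$-Lipschitz. Hence (4) and (12) give

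$$X\le K\Big(\|w_0-w_*\|+\frac{4E}z\Big),\qquad E\le\frac{2\eta C_0}{1-\beta}(GX+E).$$

For $\eta$ below a bound depending only on the listed constants, the second inequality implies $E\le zX/(8K)$. The first then gives $X\le2K\|w_0-w_*\|$. Finally $2K\le3\sqrt{G/\rho}$, and $T$ is arbitrary. □

### 5.6 Proof of Theorem 4

We place $h$ on the kernel of a singular linear system. This device is known from realization results for parabolic equations [Poláčik, 1995].

*Step 1: a singular block.* The hypothesis implies $\mu<L$. Shrink $[\mu,L]$ and $[0,\epsilon^{-1/2}]$ slightly at both ends, so that (3) still fails. Lemma 1 gives a singular $2\times2$ matrix $J=MA+B$. Here $A$ has spectrum in $(\mu,L)$, $B$ is admissible, and $M$ is diagonal with entries in $(0,\epsilon^{-1/2})$.

The other eigenvalue of $J$ is $\Lambda=\operatorname{tr}J>0$. Choose nonzero vectors with

$$Je_0=0,\qquad Je_1=\Lambda e_1,\qquad J^\top e'=0,\qquad\langle e',e_0\rangle=1.$$

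Then $\langle e',e_1\rangle=0$.

We claim that $e_0$ and $Me'$ are linearly independent. Suppose $Me'=ce_0$, so that $c=\langle e',Me'\rangle>0$. With $u=Ae_0$ we have $Be_0=-Mu$ and $Be'=-cu$. Since $B\succeq0$,

$$\langle e_0,Mu\rangle\le0,\qquad\langle e_0,M^{-1}u\rangle\le0.$$

The identity $M+(\det M)M^{-1}=(\operatorname{tr}M)I$ now gives $\langle e_0,Ae_0\rangle\le0$, a contradiction. Let $(b_1,b_2)$ be the basis dual to $(e_0,Me')$.

*Step 2: the functions.* Identify $\mathbb R^{2n}$ with the $2\times n$ matrices, on which $A,B,M$ act from the left. Choose a smooth, compactly supported $\Phi$ with

$$\Phi(Z)=-\big\langle Z^\top b_2,\ h(Z^\top b_1)\big\rangle$$

near $\{e_0y^\top:\|y\|\le2\}$. On that set, $\nabla\Phi(e_0y^\top)=-b_2h(y)^\top$.

Choose a $2\times n$ matrix $g$ with $\psi'(g_{ij})=M_{ii}$, and define

$$f(w)=\langle g,w\rangle+\tfrac12\langle w,Aw\rangle+\delta^5\Phi(w/\delta^2),\qquad r(w)=\tfrac12\langle w,Bw\rangle-\langle\psi(g),w\rangle.$$

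The Hessian of $f$ differs from $A$ by $O(\delta)$ uniformly. So $f$ is admissible and strongly convex for small $\delta$. A common translation of $f$ and $r$ turns $r$ into a quadratic form plus a constant, and only translates the iterates.

Write $w=\delta^2Z$ with $Z=e_0y^\top+e_1\zeta^\top$. Set $Y(w)=y=Z^\top e'$ and $\mathcal U=\{\|y\|<2,\ \|\zeta\|<\delta\}$.

*Step 3: the dynamics.* Let $\eta\le\eta_0=\delta^2$. The implied constants below do not depend on $\delta,\eta,t$. On the region $\|y\|\le2$, $\|\zeta\|\le1$, Taylor's formula for $\psi$ gives

$$\delta^{-2}F(\delta^2Z)=JZ+\delta M\nabla\Phi(Z)+O(\delta^2).$$

Suppose the iterates up to time $t$ lie in this region. Then $\|F(w_j)\|=O(\delta^2)$ for $j\le t$. By (12), $E=\max_{j\le t}\|\xi_j\|$ satisfies $E\le O(\eta)(\delta^2+E)$. Thus $E=O(\delta^4)$ for small $\delta$, and

$$Z_{t+1}=Z_t-\eta\big(JZ_t+\delta M\nabla\Phi(Z_t)+O(\delta^2)\big).$$

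The $e_1$-component gives $\|\zeta_{t+1}\|\le(1-\eta\Lambda)\|\zeta_t\|+C\eta\delta$ for a constant $C$. By induction, for small $\delta$,

$$\|\zeta_t\|\le\max\{1,C/\Lambda\}\,\delta\le1$$

as long as $y_0,\dots,y_t\in\mathcal B$. The $e_0$-component then gives

$$y_{t+1}=y_t-\eta\delta\,\nabla\Phi(Z_t)^\top Me'+O(\eta\delta^2)=y_t+\eta\delta\big(h(y_t)+O(\delta)\big).$$

It remains to choose $\delta$ so that the last error is at most $\gamma$.

*Step 4: non-convergence.* Take $n=2$, $\gamma=1/10$ and $h(y)=(1-\|y\|^2)y+y^\perp$, where $y^\perp$ is $y$ rotated by a right angle. Near both boundary circles of the annulus $1/2<\|y\|<3/2$, the radial component of $h$ points into the annulus and exceeds $3\gamma$ in size. For small $\eta$, a sequence $y_t$ that starts in the annulus therefore stays there. Each step has a tangential component of at least $\eta\delta(1/2-\gamma)$, always in the same direction. Hence $y_t$ winds around the origin forever, and $w_t$ does not converge. □

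## References

D. Andriianov, A. Veprikov, and A. Beznosikov. Spectral weight decay: Inducing low-rank structure in neural network weights. *arXiv:2610.11730*, 2026.

L. Chen, B. Liu, K. Liang, and Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. In *ICLR*, 2024.

E. de Klerk, F. Glineur, and A. B. Taylor. Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation. *SIAM Journal on Optimization*, 30(3), 2020.

O. Gannot. A frequency-domain analysis of inexact gradient methods. *Mathematical Programming*, 194, 2022. Numbering as in arXiv:1912.13494.

K. Gustafson. The angle of an operator and positive operator products. *Bulletin of the American Mathematical Society*, 74, 1968.

M. Jahani, S. Rusakov, Z. Shi, P. Richtárik, M. W. Mahoney, and M. Takáč. Doubly adaptive scaled algorithm for machine learning using second-order information. In *ICLR*, 2022.

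D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *arXiv:1412.6980*, 2014.

M. Kreinin and A. Beznosikov. Methods with preconditioning with weight decay regularization. Preprint, n.d.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1), 2016.

I. Loshchilov and F. Hutter. Decoupled weight decay regularization. In *ICLR*, 2019.

P. Poláčik. High-dimensional ω-limit sets and chaos in scalar parabolic equations. *Journal of Differential Equations*, 119, 1995.

M. Savanier, E. Chouzenoux, J.-C. Pesquet, and C. Riddell. Unmatched preconditioning of the proximal gradient algorithm. *IEEE Signal Processing Letters*, 29, 2022.

W. G. Strang. Eigenvalues of Jordan products. *American Mathematical Monthly*, 69, 1962.

B. Wang and N. Ning. On the convergence of continuous-time AdamW. *arXiv:2611.20437*, 2026.

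S. Xie and Z. Li. Implicit bias of AdamW: ℓ∞-norm constrained optimization. In *ICML*, 2024.

Z. Yao, A. Gholami, S. Shen, M. Mustafa, K. Keutzer, and M. W. Mahoney. AdaHessian: An adaptive second order optimizer for machine learning. In *AAAI*, 2021.

Z. Zhuang, M. Liu, A. Cutkosky, and F. Orabona. Understanding AdamW through proximal methods and scale-freeness. *Transactions on Machine Learning Research*, 2022.
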